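\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Q}{\mathbb Q}\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}\newcommand{\cI}{\mathcal I}\newcommand{\cB}{\mathcal B}\newcommand{\cH}{\mathcal H}
\newcommand{\sA}{\mathsf A}\newcommand{\sC}{\mathsf C}\newcommand{\sD}{\mathsf D}\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}\newcommand{\sN}{\mathsf N}\newcommand{\sP}{\mathsf P}\newcommand{\sR}{\mathsf R}\newcommand{\sW}{\mathsf W}
\newcommand{\fa}{\mathfrak a}\newcommand{\fb}{\mathfrak b}\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}\newcommand{\avar}{\wh{\mathrm{AVar}}}
\newtheorem{theorem}{Theorem}[section]\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}\renewcommand{\theassumption}{\Alph{assumption}}
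\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Efficient Estimation of Volatility of Volatility from Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We estimate spot volatility of volatility and the leverage effect from noisy short-dated options, and we determine how precisely the former can be estimated. With $k_n$ observation times and noise-to-signal ratio $\varrho_n$, the volatility of volatility estimator of Chong and Todorov (2024) has an error of order $k_n^{-1/2}(1+\varrho_n)$. Ours satisfies a feasible central limit theorem with an error of order $k_n^{-1/2}(1+\varrho_n)^{1/4}$. It has one third of their asymptotic variance when $\varrho_n\to0$, and it allows for jumps of infinite variation. We also prove a local minimax bound for all estimators based on the option quotes and asset prices in the estimation window. For additive Gaussian errors, our rate is optimal and our variance can be brought arbitrarily close to the bound. For errors proportional to the option price, we show that the optimal rate is obtained by dividing $\varrho_n$ by $\log^{5/2}(1/T)$, where $T$ is the time-to-maturity.
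\end{abstract}

\noindent{\em JEL Classification:} C14, C22, C58, G13.

\noindent{\em Keywords:} Efficiency bound; leverage effect; observation errors; options; volatility of volatility.

\section{Introduction}

Two quantities describe the diffusive risk in the volatility of an asset. The volatility of volatility measures the size of this risk and is priced in derivative markets, see e.g., Huang et al.\ (2019). The leverage effect, which goes back to Black (1976), measures how the risk covaries with returns.

Returns contain little information about either quantity. With $n$ observations, their integrated versions are estimated at the rate $n^{1/4}$, or $n^{1/8}$ under microstructure noise; see Wang and Mykland (2014), Vetter (2015) and Li et al.\ (2022). Liu (2026) shows that jumps of infinite variation can lower the minimax rate further.

Short-dated options are far more informative, since each cross-section of quotes gives a noisy reading of spot volatility (Todorov, 2019). Chong and Todorov (2024), henceforth CT, combine the sample variance and first autocovariance of the increments of these readings and prove a feasible Central Limit Theorem (CLT). Let $k_n$ be the number of increments, and let $\varrho_n$ be the order of the variance of a reading error relative to that of a volatility increment. Their volatility of volatility estimator has an error of order $k_n^{-1/2}(1+\varrho_n)$. As $\varrho_n$ is proportional to the sampling frequency, more frequent quotes eventually make it worse. CT give no lower bound.

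This paper improves their theorem and supplies the lower bound. We track the value of a portfolio of near-the-money options, which is linear in the quotes, and estimate its error variance from differences across strikes. We then weight its increments optimally over time. The resulting CLT has an error of order $k_n^{-1/2}(1+\varrho_n)^{1/4}$, and the asymptotic variance is three times smaller even when $\varrho_n\to0$. The conditions on maturity, window and strike grid are weaker, and price and volatility jumps may have infinite variation. In exchange, we impose moment conditions on the model where CT impose local bounds (Remark~\ref{rem:local}). A companion CLT covers the leverage effect.

The lower bound cannot be read off the theory for a noisy diffusion, because volatility of volatility also affects the shape of the option smile at each instant. We construct models in which small, rare volatility jumps cancel this effect to any polynomial order. We then bound the Fisher information of the remaining nonlinear state space model. For additive Gaussian errors this gives the sharp constant. For the proportional errors considered by CT it gives a rate with an extra logarithmic factor, which we attain using moderately out-of-the-money options.

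Several ingredients come from earlier work. The exponent $1/4$ is that of Gloter and Jacod (2001) for a diffusion observed with shrinking noise. Our time weights are those of Gaussian likelihood and spectral estimators, see A\"it-Sahalia et al.\ (2005), Xiu (2010), Rei\ss{} (2011) and Bibinger et al.\ (2014), and Da and Xiu (2021) study inference that is uniform in the noise level. Todorov (2019) estimates error variances from neighboring strikes and obtains nearly optimal rates for spot volatility. Products of forward and backward differences are used, in the time dimension, by Li and Linton (2022). Our expansion of the characteristic function is a variant of that in Chong and Todorov (2025), with a different proof and a remainder controlled as a semimartingale. Finally, Jacod and Rei\ss{} (2014) and Liu (2026) hide diffusive variation behind jumps in lower bounds for return data. In our construction the jumps typically do not occur in the sample and act only through option prices.

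Section~\ref{sec:set} gives the setting and Section~\ref{sec:opt} the option portfolios. The CLTs are in Section~\ref{sec:est} and the optimality results in Section~\ref{sec:eff}, followed by a short conclusion. Appendix~\ref{app:exp} contains the expansions and Appendix~\ref{app:proofs} the remaining proofs.

\section{Setting}\label{sec:set}

Fix $t>0$ and a filtered space $(\Omega,\cF,(\cF_s)_{s\le t+1})$ carrying equivalent statistical and risk-neutral measures $\P$ and $\Q$. Interest rates and dividends are zero, and $\E_s=\E^\Q[\,\cdot\mid\cF_s]$. Under $\Q$, the log-price and its volatility satisfy
\begin{equation}\label{eq:model}
\begin{split}
dx_s&=\alpha_s\,ds+\sigma_s\,dW^1_s+\int_E\gamma(z)\,\tilde\mu(ds,dz),\\
d\sigma_s&=\alpha^\sigma_s\,ds+\sum_{l=1}^d\sigma^{\sigma,l}_s\,dW^l_s+\int_E\gamma^\sigma_s(z)\,\tilde\mu(ds,dz).
\end{split}
\end{equation}
Here $W^1,\dots,W^d$ are independent Brownian motions, and $\tilde\mu$ is an integer-valued random measure $\mu$ minus its compensator $\lambda_s(z)\,ds\,\nu(dz)$. Regularity conditions are collected in Assumption~\ref{ass:C} of Appendix~\ref{app:exp}. They involve the number $N\ge2$ of semimartingale layers in the coefficients and a bound $r\in(0,2)$ on the jump activity.

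Let $c=\sigma^2$ and let $F$ be a $C^2$-function on $(0,\infty)$. As in CT, the targets are the spot diffusive variance of $F(c)$ and its spot diffusive covariance with $x$:
\[
VV_t=4c_tF'(c_t)^2\sum_{l=1}^d(\sigma_t^{\sigma,l})^2,\qquad LV_t=2c_tF'(c_t)\sigma_t^{\sigma,1}.
\]

All options expire at $t+T$, and $\tau_s=t+T-s$. By a \emph{payoff} we mean an even function $f\in C_c^\infty(\R)$. With $\phi_c$ the $N(0,c)$ density, put
\begin{equation}\label{eq:P}
P_s=\E_s\Big[f\Big(\frac{x_{t+T}-x_s}{\sqrt{\tau_s}}\Big)\Big],\qquad H(c)=\int f\phi_c,\qquad\text{so that}\quad H'(c)=\frac12\int f''\phi_c .
\end{equation}
For small $T$, $P_s$ is close to $H(c_s)$. If $\theta_t$ denotes the spot diffusive variance of $H(c)$, then $VV_t=G(c_t)^2\theta_t$ with $G=F'/H'$. We estimate $\theta_t$ first and apply $G$ only at the end, so that individual readings are never transformed nonlinearly.

\section{Option-Based Volatility Estimators}\label{sec:opt}

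The observation times are $t_i=t-(k_n-i)\Delta_n$, $i=0,\dots,k_n$. The window has length $h_n=k_n\Delta_n$, and $\tau_i=\tau_{t_i}$. At $t_i$ we see $x_{t_i}$ and out-of-the-money options with log-strikes $x_{t_i}+\kappa_{ij}$, increasing in $j$. In units of the asset price, their true and observed values are
\[
O_{ij}=\begin{cases}\E_{t_i}[(e^{\kappa_{ij}}-e^{x_{t+T}-x_{t_i}})^+],&\kappa_{ij}\le0,\\ \E_{t_i}[(e^{x_{t+T}-x_{t_i}}-e^{\kappa_{ij}})^+],&\kappa_{ij}>0,\end{cases}
\qquad \wh O_{ij}=O_{ij}+\sqrt{\tau_i}\,\omega_{ij}\epsilon_{ij}.
\]
The $\epsilon_{ij}$ live on an extension of the probability space. For a deterministic strike mesh $\delta$, we write
\[
y_{ij}=\kappa_{ij}/\sqrt{\tau_i},\qquad w_i=\delta/\sqrt{\tau_i},\qquad \delta_n=\delta/\sqrt T,\qquad \varrho_n=\delta_n/\Delta_n .
\]

\begin{assumption}\label{ass:A}
The variables $\kappa_{ij}$ and $\omega_{ij}$ are $\cF_{t_i}$-measurable. There are a random variable $\rho>0$ and a random continuous function $\omega$, positive on $\{c_t>0\}$, both $\cF_{t-}$-measurable, such that:
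\begin{enumerate}
\item With probability tending to one, all grids $(\kappa_{ij})_j$ extend beyond both ends of $[-T^{1/3},T^{1/3}]$. Uniformly over $i$ and the gaps meeting this interval, $\kappa_{i,j+1}-\kappa_{ij}=\delta(\rho+o_p(1))$.
\item For every $M$, $\max_{i,j:|y_{ij}|\le M}|\omega_{ij}-\omega(y_{ij})|=o_p(1)$.
\item Given $\cF$, the $\epsilon_{ij}$ are independent, with mean zero, variance one and fourth moments bounded by a constant.
\end{enumerate}
\end{assumption}

We call the errors \emph{proportional} if $\sqrt{\tau_i}\,\omega_{ij}=\zeta_{ij}O_{ij}$, where $\zeta_{ij}=\zeta+o_p(1)$ uniformly over $|\kappa_{ij}|\le T^{1/3}$ and $\zeta>0$ is $\cF_{t-}$-measurable. This is the error model of CT, with their continuity conditions taken uniformly over the window. By Lemma~\ref{lem:O}, part 2 then holds with
\[
\omega=\zeta\Psi_{c_t},\qquad \Psi_c(y)=\int(y'-|y|)^+\phi_c(y')\,dy' .
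\]

Let $g_i$ be the piecewise linear function with $g_i(e^{\kappa_{ij}})=f(y_{ij})$ that vanishes outside the grid. Let $a_{ij}$ be the jump of its slope at $e^{\kappa_{ij}}$. In the spirit of Carr and Madan (2001), we set
\begin{equation}\label{eq:Phat}
\wh P_i=g_i(1)+\sum_ja_{ij}\wh O_{ij},\qquad
\wh\eta_i=\frac1{w_i}\sum_ja_{ij}^2(\wh O_{ij}-\wh O_{i,j-1})(\wh O_{ij}-\wh O_{i,j+1}).
\end{equation}
Only strikes within $O(\sqrt T)$ of the money enter. The error variance of $\wh P_i$ is approximately $w_i\eta$, where
\[
\eta=\rho\int f''(y)^2\omega(y)^2\,dy,
\]
and we estimate $\eta$ by the average $\wh\eta$ of the $\wh\eta_i$.

To estimate $c_t$, fix a nonzero payoff $f_0$ that is nonincreasing on $[0,\infty)$. The corresponding function $H_0$ has $H_0'<0$. We let $\wh c$ be $H_0^{-1}$ of the average of the $\wh P_i$ computed with $f_0$. Throughout, a statistic is set to one when its formula is undefined.

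\section{Volatility of Volatility and Leverage Effect Estimators}\label{sec:est}

Let $\sD$ be the $k_n\times(k_n+1)$ matrix with $(\sD b)_i=(b_i-b_{i-1})/\sqrt{\Delta_n}$. We apply it to a process by sampling the process at $t_0,\dots,t_{k_n}$. For $\xi>0$, define the deterministic matrices
\[
\sL=\sD\operatorname{diag}(\sqrt{w_i}),\qquad \sK=\sL\sL^\top,\qquad \sR_\xi=(I+\xi\sK)^{-1},\qquad \sW_\xi=\sR_\xi^2/\tr\sR_\xi^2 .
\]
The vector $Y=\sD\wh P$ has approximate covariance matrix $\theta_tI+\eta\sK$. This suggests
\begin{equation}\label{eq:theta}
\wh\theta(\xi)=Y^\top\sW_\xi Y-\sum_{i=0}^{k_n}(\sL^\top\sW_\xi\sL)_{ii}\,\wh\eta_i ,
\end{equation}
with $\xi=\eta/\theta_t$ as the best choice. Using the pilot $\wh\xi=\wh\eta/\wh\theta(1)$, we put
\[
\wh{VV}_t=G(\wh c)^2\,\wh\theta(\wh\xi),\qquad \avar=2\,\wh{VV}_t^{\,2}\big/\tr\sR_{\wh\xi}^2 .
\]

For the leverage effect we regress $Y$ on $X=\sD x$. Let
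\[
\wh\beta(\xi)=\frac{X^\top\sR_\xi Y}{X^\top\sR_\xi X},\qquad \wh\theta'=\wh\theta(1)-\wh c\,\wh\beta(1)^2,\qquad \wh\xi'=\wh\eta/\wh\theta',
\]
and
\[
\wh{LV}_t=G(\wh c)\,\wh c\,\wh\beta(\wh\xi'),\qquad \avar{}'=G(\wh c)^2\,\wh c\,\wh\theta'\big/\tr\sR_{\wh\xi'} .
\]

The time scale at which volatility moves become visible and the effective sample size are
\[
\ell_n=\sqrt{\Delta_n(\Delta_n+\delta_n)},\qquad m_n=\frac{h_n}{\ell_n}=\frac{k_n}{\sqrt{1+\varrho_n}} .
\]

\begin{assumption}\label{ass:B}
We have $\Delta_n,T,\delta_n\to0$ and $m_n\to\infty$. With $\bar r=r\vee1$,
\[
m_nh_n\to0,\quad h_n=O(T^{\bar r}),\quad m_nT^{2-r}=O(1),\quad \frac{T^{N(2-\bar r)}}{\ell_n}\to0,\quad \frac{m_n\delta_n^4}{\ell_n}\to0 .
\]
\end{assumption}

The first condition makes the variation of the targets over the window negligible. The next three control the effect of a positive maturity, and the last controls the interpolation between strikes. The ratio $\varrho_n$ need not converge.

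Since $m_n\le k_n$ and $\ell_n\ge\Delta_n$, the five displayed conditions with $r=1$ follow from Assumption~B of CT. The condition $m_n\to\infty$ holds whenever their rate of convergence diverges.

\begin{theorem}\label{thm:vv}
Suppose that Assumptions \ref{ass:A}, \ref{ass:B} and \ref{ass:C} hold. On $\Omega_t=\{c_t>0,\ H'(c_t)\ne0,\ VV_t>0\}$,
\[
\frac{\wh{VV}_t-VV_t}{\sqrt{\avar}}\longrightarrow N(0,1)\quad\text{$\cF$-stably in law},
\]
with a limit independent of $\cF$, and $\avar$ is of exact order $1/m_n$ in probability. If $h_n=o(T)$, then with $s_n=\varrho_n\eta/\theta_t$,
\begin{equation}\label{eq:avar}
\avar=\frac{2VV_t^2}{k_n}\,\frac{(1+4s_n)^{3/2}}{1+2s_n}\,(1+o_p(1)).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lv}
Under the same assumptions, on $\Omega_t\cap\{LV_t^2<c_tVV_t\}$,
\[
\frac{\wh{LV}_t-LV_t}{\sqrt{\avar{}'}}\longrightarrow N(0,1)\quad\text{$\cF$-stably in law},
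\]
with a limit independent of $\cF$, and $\avar{}'$ is of exact order $1/m_n$ in probability. If $\varrho_n\to0$, then $k_n\avar{}'\to c_tVV_t-LV_t^2$ in probability.
\end{theorem}

Table~\ref{tab} compares these results with Theorems 4.1 and 4.2 of CT. The drop from $6$ to $2$ comes from learning the error variance across strikes. For the leverage effect with $\varrho_n\to0$ and a price--volatility correlation of $-0.9$, the variance falls by a factor of about $9.5$.

\begin{table}[ht]
\centering\small
\caption{\bf Asymptotic Variances and Rate Conditions}\label{tab}
\begin{tabular}{lll}
\toprule
& CT & This paper\\
\midrule
Variance for $VV_t$, $\varrho_n\to0$ & $6VV_t^2/k_n$ & $2VV_t^2/k_n$\\
Its order, $\varrho_n\to\infty$ & $\varrho_n^2/k_n$ & $\varrho_n^{1/2}/k_n$\\
Variance for $LV_t$, $\varrho_n\to0$ & $(c_tVV_t+LV_t^2)/k_n$ & $(c_tVV_t-LV_t^2)/k_n$\\
Its order, $\varrho_n\to\infty$ & $\varrho_n/k_n$ & $\varrho_n^{1/2}/k_n$\\
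Jumps in $x$ and $\sigma$ & finite variation & any $r<2$, for $N$ large enough\\
Maturity (one tenor) & $k_nT\to0$ & $m_nT^{2-r}=O(1)$\\
Layers ($r\le1$) & $k_nT^N/\Delta_n\to0$ & $T^N/\ell_n\to0$\\
Strike mesh & $k_n\delta_n\log T\to0$ & $k_n\delta_n^4/(\Delta_n+\delta_n)\to0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Take $\delta_n=\Delta_n^{1/2}$, $T=\Delta_n^{3/8}$, $r=1$ and $N=3$. Every window with $\Delta_n^{3/4}\ll h_n\ll\Delta_n^{3/8}$ is allowed, so our error can be arbitrarily close to the order $\Delta_n^{3/16}$. On the same grid, the volatility of volatility estimator of CT is inconsistent for all windows that their theorem permits. On a sparser grid, their theorem gives at best the order $\Delta_n^{1/8}$.
\end{remark}

\section{Efficiency Bounds}\label{sec:eff}

For the lower bound we take $F(c)=c$ and the strikes $\kappa_{ij}=j\delta\in[-1,1]$. With i.i.d.\ standard normal $Z_{ij}$, we consider the error models
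\[
\text{(E1)}\quad\wh O_{ij}=O_{ij}+\sqrt{\tau_i}\,\omega(y_{ij})Z_{ij},\qquad\qquad
\text{(E2)}\quad\wh O_{ij}=O_{ij}\,e^{\zeta_0Z_{ij}-\zeta_0^2/2}.
\]
In (E1), $\omega$ is deterministic, even, continuous, and bounded away from $0$ and $\infty$. In (E2), $\zeta_0>0$ and the errors are proportional. Both models satisfy Assumption~\ref{ass:A}. Fix $c_0,\vartheta_0>0$, write $L_T=\log(1/T)$, and let
\[
\cI_n(a)=\frac12\tr(\vartheta_0I+a\sK)^{-2},\qquad
\eta_n^*=\begin{cases}4\big/\!\int\phi_{c_0}^2\omega^{-2}&\text{under (E1)},\\[2pt] C_0^{-1}L_T^{-5/2}&\text{under (E2)},\end{cases}
\]
where $C_0$ is a sufficiently large constant depending on $c_0$ and $\zeta_0$.

\begin{theorem}\label{thm:lb}
Let $T,\delta_n\to0$, $h_n=O(T)$ and $k_n/\delta=O(m_n^q)$ for some $q>0$. For every $\varepsilon\in(0,1)$ there are $M<\infty$, intervals $\Theta_n$ shrinking to $\vartheta_0$, and models $\P_{n,\vartheta}=\Q_{n,\vartheta}$, $\vartheta\in\Theta_n$, started at time $t_0$ with $c_{t_0}=c_0$, with the following properties.
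\begin{enumerate}
\item For every $N$ and $r$, they satisfy Assumption~\ref{ass:C} with bounds independent of $n$ and $\vartheta$. Moreover, $\inf_\vartheta\P_{n,\vartheta}(VV_t=\vartheta)\to1$.
\item Under (E1) or (E2), with the infimum over all functions $S_n$ of $(x_{t_i},\wh O_{ij})_{i,j}$,
\[
\liminf_{n\to\infty}\ \inf_{S_n}\ \sup_{\vartheta\in\Theta_n}\E_{n,\vartheta}\big[\big(\cI_n(\eta_n^*)(S_n-VV_t)^2\big)\wedge M\big]\ge1-\varepsilon .
\]
\end{enumerate}
\end{theorem}

Under Assumption~\ref{ass:B}, the convergence in law in Theorem~\ref{thm:vv} holds along every sequence of these models. Indeed, its proof uses only the bounds of Assumption~\ref{ass:C} on $[t_0,t+T]$ and the convergence of $c_{t_0}$ and $\theta_{t_0}$. The asymptotic variance is $1/\cI_n(\eta_f)$, where
\[
\eta_f=\frac{\eta}{H'(c_0)^2}=\frac{4\int(f'')^2\omega^2}{(\int f''\phi_{c_0})^2},\qquad\text{and}\qquad \inf_f\eta_f=\frac4{\int\phi_{c_0}^2\omega^{-2}} .
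\]
The last identity follows from the Cauchy--Schwarz inequality, because second derivatives of payoffs are dense in the even functions of $L^2(\R)$. Thus, under (E1), every payoff with $H'(c_0)\ne0$ gives the optimal rate, and a suitable payoff comes arbitrarily close to the optimal constant. If $\varrho_n\to0$, every such payoff is efficient under both error models.

For proportional errors, $\omega=\zeta\Psi_{c_0}$ and the infimum is zero. Accordingly, $\cI_n(\eta_n^*)$ has the larger order
\[
m_n^*=k_n\big/\sqrt{1+\varrho_nL_T^{-5/2}} .
\]
To attain it, we move the portfolio out of the money. Let $\bar y=\sqrt{\varkappa L_T}$ for some $\varkappa>0$, and let $\mathfrak h\ge0$ be smooth with support in $(1,2)$ and integral one. Let $\mathfrak f$ be the payoff with
\[
\mathfrak f''(y)=\frac{\mathfrak h(|y|/\bar y)}{\bar y\,\phi_1(y)}-C_n\,\mathfrak h(|y|/\bar y-2),
\]
where $C_n$ is determined by $\int\mathfrak f''=0$. Round $\wh c$ to the nearest multiple $\tilde c$ of $1/L_T$. Define $\widetilde{VV}_t=G(\wh c)^2\,\wh\theta(L_T^{-5/2})$, computed with the payoff $f=\mathfrak f(\cdot/\sqrt{\tilde c})$.

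\begin{theorem}\label{thm:log}
Suppose that Assumptions \ref{ass:A}, \ref{ass:B} and \ref{ass:C} hold with proportional errors and that, for some $\iota>0$,
\[
m_nh_n+h_nT^{-r}+m_nT^{2-r}+T^{N(2-\bar r)}/\ell_n+m_n\delta_n^4/\ell_n=O(T^\iota).
\]
If $\varkappa$ is small enough, depending only on $\iota$ and $r$, then for any $C^2$-function $F$,
\[
\widetilde{VV}_t-VV_t=O_p\big((m_n^*)^{-1/2}\big)\quad\text{on }\{c_t>0\}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lb} concerns the data in a given window. Adding finitely many maturities of order $T$, as CT do, changes only the constant in $\eta_n^*$, since $j$ may range over all quoted options in the proof. We claim no optimality for $\wh{LV}_t$. The skew of a single cross-section carries further information about leverage, see Todorov (2021).
\end{remark}

\section{Conclusion}

Option observation errors slow down the estimation of volatility of volatility by the fourth root of the noise-to-signal ratio, and not by the ratio itself. For additive errors this loss is unavoidable. For proportional errors, out-of-the-money options reduce it by up to a factor of order $\log^{5/8}(1/T)$, and no more. Like CT, we assume errors that are independent across strikes, and our variance correction relies on this. Extending it to the dependence studied by Andersen et al.\ (2021) is left open.

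\appendix
\section*{Appendix}
\section{High-Frequency Expansions of Characteristic Functions and Option Prices}\label{app:exp}

Moments are taken under $\Q$. For a complex-valued It\^o semimartingale $A$ we write
\begin{equation}\label{eq:D}
dA_s=D^0A_s\,ds+\sum_{l=1}^dD^lA_s\,dW^l_s+\int_ED^zA_s\,\tilde\mu(ds,dz),
\end{equation}
with predictable versions in the integrals. Fix $J:E\to(0,\infty)$ with $\int J^pd\nu<\infty$ for all $p\ge2$, and let $J_q=J(1+J)^q$.

A measurably indexed family of processes on $[0,t+1]$ is \emph{$0$-bounded} if $\sup_{A,s}\|A_s\|_p<\infty$ for all $p<\infty$. It is \emph{$j$-bounded} if it is $0$-bounded, its members have the form \eqref{eq:D}, and for some $q$ the family of all $D^0A,\dots,D^dA$ and $D^zA/J_q(z)$, $z\in E$, is $(j-1)$-bounded. This is a moment version of the deep It\^o semimartingales of Chong and Todorov (2025).

\begin{assumption}\label{ass:C}
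For some integer $N\ge2$ and some $r\in(0,2)$:
\begin{enumerate}
\item $\sigma$ is $N$-bounded, the family $\{\alpha\}\cup\{\lambda(z):z\in E\}$ is $(N-1)$-bounded, and $|\gamma|\le J$.
\item $\Gamma(z)=|\gamma(z)|+\sup_s\|\gamma_s^\sigma(z)\|_4$ satisfies $\int\Gamma^rd\nu<\infty$.
\item $e^x$ is a martingale, $\E e^{4x_{t+1}}<\infty$ and $\int_{\{\gamma>1\}}e^{2\gamma}d\nu<\infty$.
\end{enumerate}
\end{assumption}
Since $\Gamma\le CJ_q$ for some $q$, we have $\int\Gamma^pd\nu<\infty$ for all $p\ge r$.

\begin{remark}\label{rem:local}
Assumption~\ref{ass:C} and the structural assumptions of CT are not nested. Ours permits infinite variation and $N=2$. On the other hand, it asks for all moments, for bounds of product form on iterated jump coefficients, and for $N-1$ layers in the intensity.

The moment conditions can be localized. Let $e^x$ be a martingale and let $S_l\uparrow\infty$ be stopping times such that, before $S_l$, the model agrees with one satisfying Assumption~\ref{ass:C}. Suppose that $\Q(S_l\le t+T\mid\cF_{t_0})=O_p(T^p)$ on $\{S_l>t\}$ for all $p$. By Doob's inequality, $P_s$ and the prices $O_{ij}$ with $|\kappa_{ij}|\le1$ then differ between the two models by $O_p(T^p)$, uniformly on the window (for calls, use put--call parity). This is negligible by the first bound in \eqref{eq:star}, so Theorems~\ref{thm:vv}, \ref{thm:lv} and \ref{thm:log} still hold. The Heston model with price jumps simulated by CT is covered in this way.
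\end{remark}

\begin{lemma}\label{lem:alg}
Let $j\le N$.
\begin{enumerate}
\item Integrals of a $j$-bounded family against complex measures of total variation at most one form a $j$-bounded family.
\item Let the components of a vector $A$ range over a $j$-bounded family. Let $g$ range over smooth functions whose derivatives of order $0,\dots,2j$ are dominated by one polynomial. Then the processes $g(A)$ form a $j$-bounded family. In particular, products of $j$-bounded families are $j$-bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by induction from Minkowski's inequality and the stochastic Fubini theorem. Part 2 is clear for $j=0$. For $j\ge1$, It\^o's formula gives $D^lg(A)=\nabla g(A)D^lA$ for $l\ge1$, and
\begin{align*}
D^zg(A)&=\int_0^1\nabla g(A+aD^zA)D^zA\,da,\\
D^0g(A)&=\nabla g(A)D^0A+\frac12\sum_{l\ge1}\nabla^2g(A)[D^lA,D^lA]\\
&\quad+\int_E\int_0^1(1-a)\nabla^2g(A+aD^zA)[D^zA,D^zA]\,da\,\lambda(z)\,\nu(dz).
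\end{align*}
Regard $\nabla g(A+aD^zA)$ and $\nabla^2g(A+aD^zA)$ as functions of $(A,D^zA/J_q(z))$. By the induction hypothesis, they are $(j-1)$-bounded after division by a power of $1+J(z)$. As $\int J_{q'}^2d\nu<\infty$ for all $q'$, the claim follows from part 1 and the product rule at level $j-1$.
\end{proof}

For a semimartingale $R$ on $[t_0,t]$, let $\|R\|_{\cH^p}$ be the infimum of $\||R_{t_0}|+[M]_t^{1/2}+\int|dV|\|_p$ over decompositions $R=R_{t_0}+M+V$ into a local martingale and a process of finite variation. Integration by parts and the Burkholder--Davis--Gundy (BDG) inequality give $\|RR'\|_{\cH^2}\le C\|R\|_{\cH^4}\|R'\|_{\cH^4}$. Put
\[
\fa=T^{1-\bar r/2},\qquad \Phi_T=\int\Big(1\wedge\frac{\gamma^2}T\Big)d\nu,\qquad \fb=T+T\Phi_T+\fa^2 .
\]
By dominated convergence, $\fb=o(T^{1-r/2})$.

\begin{theorem}\label{thm:exp}
Let Assumption~\ref{ass:C} hold and $h_n=O(T)$. For $v\in\R$ and $s\in[t_0,t]$,
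\[
\Re\,\E_s[e^{iv(x_{t+T}-x_s)}]=e^{-v^2c_s\tau_s/2}+A_s(v)+R_s(v),
\]
where $A(v)$ is an It\^o semimartingale with drift $a_s(v)$ and martingale part $M(v)$, $M_{t_0}(v)=0$. With $u=v\sqrt T$ and constants $C,q$,
\begin{align*}
\|A_s(v)\|_2+T\|a_s(v)\|_2+h_n^{-1/2}\|M_t(v)\|_2&\le C(1+|u|)^q\,\fb,\\
\|R(v)\|_{\cH^2}&\le C(1+|u|)^q\,\fa^N .
\end{align*}
\end{theorem}
\begin{proof}
For processes indexed by $v$, $T$ and $\tau\in[0,T+h_n]$, write $U=O_j(a)$ if the family $U/(a(1+|u|)^q)$ is $j$-bounded for some $q$. By It\^o's formula, $e^{ivx}U$ has drift $e^{ivx}(-\frac12v^2cU+\cB U)$, where
\[
\cB U=iv\alpha U+D^0U+iv\sigma D^1U+\int_E\big[(e^{iv\gamma}-1-iv\gamma)U+(e^{iv\gamma}-1)D^zU\big]\lambda(z)\,\nu(dz).
\]
We have $|e^{iv\gamma}-1-iv\gamma|\le2|v\gamma|^{\bar r}$ and $|e^{iv\gamma}-1|\le|v|J$. Lemma~\ref{lem:alg} therefore shows, for $1\le j\le N$, that
\begin{equation}\label{eq:B}
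U=O_j(a)\quad\Longrightarrow\quad \cB U=O_{j-1}(a\fa/T).
\end{equation}
Define
\[
U_0(\tau)=e^{-v^2c\tau/2},\qquad U_j(\tau)=\int_0^\tau U_0(\tau-\tau')\,\cB U_{j-1}(\tau')\,d\tau',\quad 1\le j\le N-1 .
\]
Then $\partial_\tau U_j=-\frac12v^2cU_j+\cB U_{j-1}$, with $U_{-1}=0$. By Lemma~\ref{lem:alg}, \eqref{eq:B} and induction, $U_j$ and $T\partial_\tau U_j$ are $O_{N-j}(\fa^j)$. At each step we take as coefficients of $U_j(\tau)$ the integrals over $[0,\tau]$ of those of $\partial_\tau U_j$. By the stochastic Fubini theorem, $s\mapsto U_j(\tau_s)_s$ then has the coefficients of $U_j(\tau)$ at $\tau=\tau_s$, with $-\partial_\tau U_j$ added to the drift.

Let $U=\sum_{j<N}U_j$. The drift of $e^{ivx_s}U(\tau_s)_s$ telescopes to $e^{ivx_s}\cB U_{N-1}(\tau_s)_s$, and $U(0)=1$. Hence
\[
\E_s[e^{iv(x_{t+T}-x_s)}]=U(\tau_s)_s+e^{-ivx_s}\tilde R_s,\qquad
\tilde R_s=\E_s\int_s^{t+T}e^{ivx_{s'}}\cB U_{N-1}(\tau_{s'})_{s'}\,ds' .
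\]
The integrand is $O_0(\fa^N/T)$. Writing $\tilde R_s$ as the martingale $\E_s\int_{t_0}^{t+T}$ minus the integral $\int_{t_0}^s$, we get $\|\tilde R\|_{\cH^4}\le C(1+|u|)^q\fa^N$ from BDG. Moreover, $\|e^{-ivx}\|_{\cH^4}\le C(1+u^2)$, because $|e^{iv\gamma}-1-iv\gamma|$, $|e^{iv\gamma}-1|^2$ and $|e^{iv\gamma}-1|^4$ are all at most $4v^2\gamma^2$. This gives the bound for $R=\Re(e^{-ivx}\tilde R)$.

Finally, let $A_s=\Re\sum_{j=1}^{N-1}U_j(\tau_s)_s$. Since $U_0$ is real,
\[
\Re\,\cB U_0=D^0U_0+\int_E(\cos v\gamma-1)(U_0+D^zU_0)\lambda(z)\,\nu(dz)=O_{N-1}(1+\Phi_T),
\]
where we used $\int(1-\cos v\gamma)J_q\,d\nu\le C(1+|u|)\Phi_T^{1/2}$. So $\Re U_1$ and $T\partial_\tau\Re U_1$ are $O_1(\fb)$. The same holds for $U_j$ with $j\ge2$, as $\fa^2\le\fb$. The bounds for $A$ follow.
\end{proof}

\begin{lemma}\label{lem:O}
Let Assumption~\ref{ass:C} hold, $h_n=O(T)$ and $\iota_0=\frac18\wedge(\frac1{\bar r}-\frac12)$. Uniformly over $|\kappa_{ij}|\le1$,
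\[
O_{ij}/\sqrt{\tau_i}=\Psi_{c_{t_0}}(y_{ij})+(1+y_{ij}^2)\,O_p(T^{\iota_0}).
\]
\end{lemma}
\begin{proof}
On $[t_0,t+T]$, let $M_s=e^{x_s}-e^{x_{t_0}}-e^{x_{t_0}}\sigma_{t_0}(W^1_s-W^1_{t_0})$. Then
\[
dM_s=(e^{x_s}\sigma_s-e^{x_{t_0}}\sigma_{t_0})\,dW^1_s+\int_Ee^{x_{s-}}(e^{\gamma(z)}-1)\,\tilde\mu(ds,dz).
\]
The increments of $x$ and $\sigma$ on this interval are $O(T^{1/8})$ in $L^8$. By H\"older's inequality, the first integrand is $O(T^{1/8})$ in $L^2$. By BDG, the supremum of the jump integral is $O(T^{1/\bar r})$ in $L^{\bar r}$. So $\E\sup|M|=O(T^{1/2+\iota_0})$, and Doob's inequality gives $\sup_s\E_s\sup|M|=O_p(T^{1/2+\iota_0})$. Since $\sup_s|x_s-x_{t_0}|=O_p(\sqrt T)$, we obtain
\[
\sup_{s\in[t_0,t]}\E_s\big|e^{x_{t+T}-x_s}-1-\sigma_{t_0}(W^1_{t+T}-W^1_s)\big|=O_p(T^{1/2+\iota_0}).
\]
The claim follows because option payoffs are Lipschitz and $e^{\kappa_{ij}}-1=\sqrt{\tau_i}y_{ij}+O(Ty_{ij}^2)$.
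\end{proof}

\section{Proofs}\label{app:proofs}

The density $d\P/d\Q$ is $\cF$-measurable, so it suffices to prove orders in probability and stable convergence under the extension of $\Q$. We drop the index $n$ from $k,h,m,\ell,\Delta$. For matrices, $\|\cdot\|$ is the Frobenius norm.

\subsection{Auxiliary Results}

Approximation errors are measured in the seminorm $|b|_*^2=(\sD b)^\top\sR_1\sD b$.

\begin{lemma}\label{lem:mat}
Let $h=O(T)$ and $m\to\infty$. For $p=1,2$ and bounded $\xi>0$, $\tr\sR_\xi^p\asymp k/\sqrt{1+\xi\varrho_n}$. Moreover,
\begin{equation}\label{eq:star}
|b|_*^2\le\frac{Cm}\ell\max_ib_i^2,\qquad |b|_*^2\le\int_{t_0}^t\dot b_s^2\,ds,\qquad \E|b|_*^2\le\frac C\ell\|b\|_{\cH^2}^2
\end{equation}
for vectors, absolutely continuous functions and semimartingales, respectively.
\end{lemma}
\begin{proof}
The matrix $\sD\sD^\top$ has eigenvalues $4\Delta^{-1}\sin^2(\pi j/(2k+2))$, $j=1,\dots,k$. Its orthonormal sine eigenvectors have squared entries at most $2/(k+1)$. As $w_i\asymp\delta_n$, the matrix $\sK$ lies between two constant multiples of $\delta_n\sD\sD^\top$. So the eigenvalues of $I+\xi\sK$ are of exact order $1+(1+\xi\varrho_n)j^2/k^2$, which gives the traces.

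We also have $\sR_1\le C(I+\delta_n\sD\sD^\top)^{-1}$. Hence $\sD^\top\sR_1\sD\le C(\Delta+\delta_n)^{-1}I$, and the first bound follows from $k/(\Delta+\delta_n)=m/\ell$. The second follows from $\sR_1\le I$. Finally, $(\sR_1)_{ii}\le Cm/k=C\Delta/\ell$. This gives the third bound, by orthogonality of increments for the martingale part and by the triangle inequality for the part of finite variation.
\end{proof}

By put--call parity and $g_i(S)=\sum_ja_{ij}(S-e^{\kappa_{ij}})^+$, we have
\[
\wh P_i=P_i^\circ+\sqrt{w_i}\,e_i,\qquad P_i^\circ=\E_{t_i}[g_i(e^{x_{t+T}-x_{t_i}})],\qquad e_i=\sqrt{\frac{\tau_i}{w_i}}\sum_ja_{ij}\omega_{ij}\epsilon_{ij}.
\]
Given $\cF$, the pairs $(e_i,\wh\eta_i)$ are independent across $i$. Let $\eta_i=\Var(e_i\mid\cF)$. Since $\eta$ is $\cF_{t-}$-measurable, we can choose $\cF_{t_0}$-measurable $\bar\eta>0$ with $\bar\eta\to\eta$ in probability.

\begin{lemma}\label{lem:noise}
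Uniformly in $i$,
\[
\eta_i=\eta+o_p(1),\qquad \E[\wh\eta_i\mid\cF]=\eta_i+O_p(\delta_n^2),\qquad \Var(\wh\eta_i\mid\cF)=O_p(\delta_n).
\]
On an extension there are i.i.d.\ standard normal $Z_i$, independent of $\cF$, such that the pairs $(e_i,Z_i)$ are independent given $\cF$ and $\max_i\E[(e_i-\sqrt{\bar\eta}Z_i)^4\mid\cF]=o_p(1)$.
\end{lemma}
\begin{proof}
The number $a_{ij}$ equals $\frac12(e^{\kappa_{i,j+1}}-e^{\kappa_{i,j-1}})$ times the second derivative of $S\mapsto f(\log S/\sqrt{\tau_i})$ at an intermediate point. Hence $a_{ij}=\rho\delta\tau_i^{-1}(f''(y_{ij})+o_p(1))$ uniformly, and $O_p(1/\delta_n)$ of these numbers are nonzero for each $i$. The coefficient of $\epsilon_{ij}$ in $e_i$ is thus $\rho\sqrt{w_i}((f''\omega)(y_{ij})+o_p(1))$. As the $y_{ij}$ have spacing $w_i(\rho+o_p(1))$, a Riemann sum gives the first claim.

The product of differences in \eqref{eq:Phat} has conditional mean
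\[
\tau_i\omega_{ij}^2+(O_{ij}-O_{i,j-1})(O_{ij}-O_{i,j+1}).
\]
The last term is $O_p(\delta^2)$, because out-of-the-money prices are $1$-Lipschitz in the strike. Given $\cF$, the products are $2$-dependent in $j$, with variances $O_p(T^2)$. Since $\sum_ja_{ij}^2=O_p(\delta_n/T)$ and $\sum_ja_{ij}^4=O_p(\delta_n^3/T^2)$, the claims on $\wh\eta_i$ follow.

The fourth powers of the coefficients in $e_i$ sum to $O_p(\delta_n)$. By Lyapunov's theorem and convergence of the fourth moments, the conditional law of $e_i$ approaches $N(0,\eta)$ in the Wasserstein distance of order four, uniformly in $i$ and in probability. The conditional quantile coupling provides the $Z_i$.
\end{proof}

Next we freeze the diffusion coefficients at $t_0$. Put $\bar\theta=\theta_{t_0}$ and
\[
B_s=\sum_{l=1}^dD^lH(c)_{t_0}(W^l_s-W^l_{t_0}),\qquad b_i=P_i^\circ-B_{t_i},\qquad b^x=x-\sigma_{t_0}W^1 .
\]
With $\varsigma=\int_{\{\Gamma\le h^{1/r}\}}\Gamma^2d\nu$, let
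\[
\chi_n^2=mh+m\varsigma+h^{2/r-1}+\Big(m+\frac h{T^2}\Big)\fb^2+\frac{\fa^{2N}}\ell+\frac{m\delta_n^4}\ell+\delta_n .
\]
Under Assumption~\ref{ass:B}, $\chi_n\to0$. Indeed, $\fb^2=o(T^{2-r})$ and $\varsigma=o(h^{2/r-1})$, and $h^{2/r-1}$ is $O(h)$ if $r\le1$ and $O(T^{2-r})$ if $r>1$. With $q$ from Theorem~\ref{thm:exp}, write $\|f\|=\sum_{l\le q+6}\int(1+|y|)|f^{(l)}(y)|\,dy$.

\begin{lemma}\label{lem:rem}
Let $\mathcal G_n$ be finite deterministic sets of payoffs supported in $[-T^{-1/7},T^{-1/7}]$. Under Assumptions \ref{ass:A}--\ref{ass:C},
\[
\max_{f\in\mathcal G_n}|b|_*=O_p\Big(\chi_n\sum_{f\in\mathcal G_n}\|f\|\Big),\qquad |b^x|_*=O_p(\chi_n).
\]
On $\{c_t>0\}$, each of $\wh c-c_{t_0}$, $VV_t-VV_{t_0}$ and $LV_t-LV_{t_0}$ is $O_p(\chi_n/\sqrt m)$.
\end{lemma}
\begin{proof}
Write $b=(P^\circ-P)+(P-H(c))+(H(c)-B)$. Linear interpolation gives $\max_i|P_i^\circ-P_{t_i}|\le\|f\|O_p(\delta_n^2)$, with a factor $O_p(\delta_n^2)$ that does not depend on $f$. The first bound in \eqref{eq:star} handles this term. For the other two terms we show that the seminorm is at most $C\|f\|\chi_n$ in $L^2$, on an event that does not depend on $f$ and has probability tending to one. Summing over $\mathcal G_n$ then proves the first claim.

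Write $f(y)=\int\cos(uy)\hat f(u)\,du$ and $\pi_s(v)=\sqrt{\tau_s}\hat f(v\sqrt{\tau_s})$. Theorem~\ref{thm:exp} gives
\[
P_s-H(c_s)=\int\pi_s(v)\big(A_s(v)+R_s(v)\big)\,dv .
\]
We have $|\pi_s(v)|+T|\partial_s\pi_s(v)|\le C\|f\|\sqrt T(1+|v|\sqrt T)^{-q-2}$. For fixed $v$, apply the second bound in \eqref{eq:star} to the drift of $\pi A$. Apply the third to its martingale part and to $\pi R$. Integrating over $v$ with Minkowski's inequality, we find
\[
\E|P-H(c)|_*^2\le C\|f\|^2\big(h\fb^2/T^2+m\fb^2+\fa^{2N}/\ell\big).
\]

For the last term, normalize $\|f\|=1$. The first four derivatives of $\sigma\mapsto H(\sigma^2)=\int f(\sigma y)\phi_1(y)\,dy$ are bounded. So $H(c)$ is $2$-bounded and $\|D^zH(c)_s\|_4\le C\Gamma(z)$. The probability that $\mu$ has an atom in $(t_0,t]\times\{\Gamma>h^{1/r}\}$ is at most $Ch\,\nu(\Gamma>h^{1/r})\to0$. Outside this event, $H(c)-H(c_{t_0})-B$ is the sum of a martingale with terminal second moment at most $C(h^2+h\varsigma)$ and an absolutely continuous process. The derivative of the latter has $L^2$-norm at most
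\[
C+C\int_{\{\Gamma>h^{1/r}\}}\Gamma\,d\nu\le C(1+h^{1/r-1}).
\]
By \eqref{eq:star}, the expected squared seminorm of this sum is at most $C(mh+m\varsigma+h+h^{2/r-1})$. The same argument applies to $b^x$.

The estimates above and Lemma~\ref{lem:noise} show that the average of the $\wh P_i$ for $f_0$ equals
\[
H_0(c_{t_0})+O_p\big(\sqrt h+\fb+\fa^N+\delta_n^2+\sqrt{\delta_n/k}\big).
\]
This gives the claim on $\wh c$. Finally, $\sigma$ and the $\sigma^{\sigma,l}$ are $1$-bounded, so $VV$ and $LV$ change by $O_p(\sqrt h)$ over the window.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:vv} and \ref{thm:lv}}

\begin{proof}[Proof of Theorem~\ref{thm:vv}]
Fix a compact interval $\mathcal C\subset(0,\infty)$. For $\xi\in\mathcal C$, both $\sW_\xi$ and $\partial_\xi\sW_\xi$ have the form $\sW=g(\sK)$ with $|g(y)|\le Cm^{-1}(1+y)^{-2}$. For such $\sW$ and $\sN=\sL^\top\sW\sL$, Lemma~\ref{lem:mat} gives
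\begin{equation}\label{eq:norms}
\sum_i|\sN_{ii}|\le C,\qquad \|\sW\|^2+\|\sL^\top\sW\|^2+\|\sN\|^2\le C/m .
\end{equation}
Let $Y_1=\sD B+\sL e$ and $Y_2=\sD B+\sqrt{\bar\eta}\,\sL Z$. Then $Y=Y_1+\sD b$. Given $\cF_{t_0}$, the vector $Y_2$ is centered normal with covariance $\Sigma=\bar\theta I+\bar\eta\sK$. With $\Xi(\xi)=Y_2^\top\sW_\xi Y_2-\tr(\sW_\xi\Sigma)$, we first show that
\begin{equation}\label{eq:unif}
\sup_{\xi\in\mathcal C}|\wh\theta(\xi)-\bar\theta-\Xi(\xi)|=o_p(m^{-1/2}).
\end{equation}

By \eqref{eq:norms} and $\tr\sW_1=1$, we have $Y_1^\top\sW_1Y_1=O_p(1)$. Also $\sW_\xi\le C\sW_1\le C'\sR_1/m$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:rem}, replacing $Y$ with $Y_1$ in \eqref{eq:theta} causes an error $O_p(\chi_n/\sqrt m)$, uniformly on $\mathcal C$. With $e^\pm=e\pm\sqrt{\bar\eta}Z$, the rest of the difference in \eqref{eq:unif} is $\mathcal E(\sW_\xi)$, where
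\[
\mathcal E(\sW)=2(\sD B)^\top\sW\sL e^-+\Big\{(e^-)^\top\sN e^+-\sum_i\sN_{ii}(\eta_i-\bar\eta)\Big\}-\sum_i\sN_{ii}(\wh\eta_i-\eta_i).
\]
The first two terms are conditionally centered. Conditional independence across $i$ and Lemma~\ref{lem:noise} give
\[
\E[\mathcal E(\sW)^2\mid\cF]\le o_p(1)\big(|\sL^\top\sW\sD B|^2+\|\sN\|^2\big)+O_p(\delta_n^4),
\]
with random factors that do not depend on $\sW$. Here $\E|\sL^\top\sW\sD B|^2\le C/m$ and $m\delta_n^4\to0$. Since $\mathcal E$ is linear, $\xi\mapsto\mathcal E(\sW_\xi)$ and its derivative are $o_p(m^{-1/2})$ in $L^2(\mathcal C)$. Sobolev's inequality now yields \eqref{eq:unif}.

By \eqref{eq:norms}, $\E[\Xi(\xi)^2+\Xi'(\xi)^2\mid\cF_{t_0}]\le C(\bar\theta+\bar\eta)^2/m$. So $\sqrt m\,\Xi$ is bounded in probability in the $\frac12$-H\"older norm on $\mathcal C$. In particular, $\wh\theta(1)\to\theta_t$ in probability. On $\Omega_t$, both $\wh\xi$ and $\bar\xi=\bar\eta/\bar\theta$ thus converge to $\eta/\theta_t\in(0,\infty)$. As $\mathcal C$ is arbitrary,
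\[
\wh\theta(\wh\xi)-\bar\theta=\Xi(\bar\xi)+o_p(m^{-1/2}),\qquad \tr\sR_{\wh\xi}^2\big/\tr\sR_{\bar\xi}^2=1+o_p(1).
\]
Let $r_j\in(0,1]$ be the eigenvalues of $\sR_{\bar\xi}$. Since $\Sigma=\bar\theta\sR_{\bar\xi}^{-1}$, the variable $S_n=\Xi(\bar\xi)(\tr\sR_{\bar\xi}^2/(2\bar\theta^2))^{1/2}$ has the same $\cF_{t_0}$-conditional law as
\[
\sum_jr_j(N_j^2-1)\Big/\Big(2\sum_jr_j^2\Big)^{1/2}
\]
for i.i.d.\ standard normal $N_j$. As $\sum_jr_j^2\asymp m\to\infty$, this law tends to $N(0,1)$ by Lyapunov's theorem.

For stability, let $V$ be bounded, $\cF$-measurable and zero outside $\Omega_t$, and let $g$ be bounded and continuous. Since $S_n$ is $\cF_{t-}\vee\sigma(Z)$-measurable and $\E_{t_0}V\to\E[V\mid\cF_{t-}]$ in $L^1$,
\[
\E[Vg(S_n)]=\E\big[V\,\E[g(S_n)\mid\cF_{t_0}]\big]+o(1)\to\E V\int g\phi_1 .
\]
Now $VV_{t_0}=G(c_{t_0})^2\bar\theta$ and $G$ is Lipschitz near $c_t$, so the CLT follows from Lemma~\ref{lem:rem}.

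The order of $\avar$ is given by Lemma~\ref{lem:mat}. If $h=o(T)$, then $w_i/\delta_n\to1$ uniformly, and
\[
\tr\sR_{\bar\xi}^2\sim\frac k\pi\int_0^\pi\frac{da}{(1+2s_n-2s_n\cos a)^2}=\frac{k(1+2s_n)}{(1+4s_n)^{3/2}},
\]
because the monotone sum differs from the integral by $O(1)$. This proves \eqref{eq:avar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lv}]
Let $V=\sD W^1$, $\bar\beta=D^1H(c)_{t_0}/\sigma_{t_0}$, $\bar\theta'=\bar\theta-c_{t_0}\bar\beta^2$ and $Y_3=Y_2-\bar\beta\sigma_{t_0}V$. Given $\cF_{t_0}$ and $V$, the vector $Y_3$ is $N(0,\bar\theta'I+\bar\eta\sK)$. Moreover,
\[
X=\sigma_{t_0}V+\sD b^x,\qquad Y-\bar\beta X=Y_3+\sL e^-+\sD(b-\bar\beta b^x).
\]
We claim that, uniformly in $\xi\in\mathcal C$,
\[
X^\top\sR_\xi X=c_{t_0}\tr\sR_\xi+O_p(\sqrt m),\qquad X^\top\sR_\xi(Y-\bar\beta X)=\sigma_{t_0}V^\top\sR_\xi Y_3+o_p(\sqrt m).
\]
The terms that contain $b$ or $b^x$ but no observation error are $o_p(\sqrt m)$ by the Cauchy--Schwarz inequality, as $|W^l|_*^2=O_p(m)$. The remaining errors in the second relation are $(\sD b^x)^\top\sR_\xi\sL e$ and $\sigma_{t_0}V^\top\sR_\xi\sL e^-$. They are conditionally centered with conditional variances $o_p(m)$, because $\sR_\xi\sK\sR_\xi\le C\sR_1$. In the first relation, $V^\top\sR_\xi V$ has mean $\tr\sR_\xi$ and variance $O(m)$. These variance bounds also hold for the $\xi$-derivatives, so Sobolev's inequality gives uniformity.

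In the same way, $m^{-1/2}V^\top\sR_\xi Y_3$ is bounded in probability in the $\frac12$-H\"older norm. On the event in the theorem, $\bar\theta'$ has the positive limit $(VV_t-LV_t^2/c_t)/G(c_t)^2$. So we may replace $\wh\xi'$ with $\bar\xi'=\bar\eta/\bar\theta'$. Given $\cF_{t_0}$ and $V$, the variable $V^\top\sR_{\bar\xi'}Y_3$ is centered normal with variance
\[
\bar\theta'V^\top\sR_{\bar\xi'}V=\bar\theta'\tr\sR_{\bar\xi'}\,(1+o_p(1)).
\]
Hence $\wh\beta(\wh\xi')-\bar\beta$ is asymptotically conditionally normal with variance $\bar\theta'/(c_{t_0}\tr\sR_{\bar\xi'})$. Since $LV_{t_0}=G(c_{t_0})c_{t_0}\bar\beta$, we conclude as in the previous proof. If $\varrho_n\to0$, then $\tr\sR_{\bar\xi'}/k\to1$, which gives the last statement.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

Write $\cI_n=\cI_n(\eta_n^*)$ and $\Theta_n=\{\vartheta:\cI_n(\vartheta-\vartheta_0)^2\le M/4\}$. We have $m\to\infty$, and $\cI_n\ge m/C$ by Lemma~\ref{lem:mat}.

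\smallskip\noindent\emph{Step 1: The models.}
Fix a small $a\in(0,c_0/2)$. Choose a smooth $\psi:\R\to[c_0-a,c_0+a]$ with bounded derivatives, $|\psi'|\le1$ and $\psi(u)=c_0+u$ near zero. For a large integer $p$, let $\varpi_1,\dots,\varpi_p$ solve the Vandermonde system $\sum_l\varpi_ll^j=\mathbf 1_{\{j=2\}}$, $j=1,\dots,p$. With $\upsilon=m^{-1/6}$, let $\Lambda$ be the L\'evy process started from zero at $t_0$ with generator
\[
\mathcal A_\vartheta g=\frac\vartheta2g''+\sum_{l=1}^p\Big(1-\frac{(\vartheta-\vartheta_0)\varpi_l}{\upsilon^2}\Big)\big(g(\cdot+l\upsilon)-g\big).
\]
The jump intensities tend to one uniformly on $\Theta_n$. By Taylor's formula,
\begin{equation}\label{eq:gen}
\|(\mathcal A_\vartheta-\mathcal A_{\vartheta_0})g\|_\infty\le C\upsilon^{p-1}\|g^{(p+1)}\|_\infty .
\end{equation}
Put $c=\psi(\Lambda)$, $x_{t_0}=0$ and $dx=-\frac12c\,ds+\sqrt c\,dW^1+dJ^x$. Here $J^x$ is a compound Poisson process with rate one and $N(-\frac12,1)$ jumps, and $\Lambda$, $W^1$ and $J^x$ are independent. The total jump intensity is bounded and $\sqrt\psi$ has bounded derivatives. Part 1 follows, since $\Lambda_t\to0$ in probability uniformly on $\Theta_n$.

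\smallskip\noindent\emph{Step 2: Option prices hardly depend on $\vartheta$.}
Let $\mathrm{BS}(w,\kappa)=\int_0^w\frac12\phi_{w'}(\kappa)e^{\kappa/2-w'/8}dw'$ be the out-of-the-money Black--Scholes price with total variance $w$. Fix $i,j$, write $\tau,\kappa,y$ for $\tau_i,\kappa_{ij},y_{ij}$, and let
\[
\Pi(c)=e^{-\tau}\sum_{l\ge0}\frac{\tau^l}{l!}\mathrm{BS}(c\tau+l,\kappa).
\]
Conditioning on $\Lambda$ shows that $O_{ij}=O_{ij}^\vartheta(\Lambda_{t_i})$, where
\[
O_{ij}^\vartheta(u)=\E_\vartheta\,\Pi\Big(\frac1\tau\int_0^\tau\psi(u+\Lambda_{t_0+s})\,ds\Big).
\]
For $c\in[c_0/4,2c_0]$ and $|\kappa|\le1$, the terms with $l\ge1$ contribute at least $T/C$ to $\Pi$ and $O(T^2)$ to each of its derivatives. The term with $l=0$, denoted by $\Pi_0$, satisfies
\begin{equation}\label{eq:vega}
\Pi_0'(c)=\tfrac12\sqrt\tau\,\phi_c(y)\,e^{\kappa/2-c\tau/8-\tau}.
\end{equation}
In particular, each derivative of $\Pi$ is uniformly bounded. The function
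\[
g(s,u,w)=\E_{\vartheta_0}\Pi\Big(\frac w\tau+\frac1\tau\int_0^{\tau-s}\psi(u+\Lambda_{t_0+s'})\,ds'\Big)
\]
solves $\partial_sg+\psi(u)\partial_wg+\mathcal A_{\vartheta_0}g=0$. Its $u$-derivatives are uniformly bounded for $|w-c_0s|\le as$. Apply It\^o's formula under $\vartheta$ to $g$, evaluated at $u+\Lambda_{t_0+s}$ and the running integral of $\psi(u+\Lambda_{t_0+s})$. With \eqref{eq:gen}, this gives
\begin{equation}\label{eq:close}
\|O_{ij}^\vartheta-O_{ij}^{\vartheta_0}\|_\infty\le CT\upsilon^{p-1}.
\end{equation}

\smallskip\noindent\emph{Step 3: Reduction to a state space model.}
After a known transformation, the quotes are $g_{ij}^\vartheta(\Lambda_{t_i})+Z_{ij}$. Here $g_{ij}^\vartheta=O_{ij}^\vartheta/(\sqrt{\tau_i}\omega(y_{ij}))$ under (E1) and $g_{ij}^\vartheta=\zeta_0^{-1}\log O_{ij}^\vartheta$ under (E2). We modify the law of the data three times.
\begin{itemize}
\item We replace $g_{ij}^\vartheta$ with $g_{ij}=g_{ij}^{\vartheta_0}$. By \eqref{eq:close} and $\Pi\ge T/C$, the Kullback--Leibler divergence is at most $Ck\delta^{-1}\upsilon^{2p-2}$. It tends to zero if $p>3q+1$.
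\item Keeping the functions $g_{ij}$ fixed, we delete the jumps of $\Lambda$ and $x$ in the window. Such jumps occur with probability $O(h)$.
\item Given $\Lambda$, the returns are now independent $N(-\Delta\bar c_i/2,\Delta\bar c_i)$, where $\bar c_i$ is the mean of $c$ on $[t_{i-1},t_i]$. We replace $\bar c_i$ with $c_{t_i}$. The divergence is at most $C\sum_i\E(\bar c_i-c_{t_i})^2=O(h)$.
\end{itemize}
By Pinsker's inequality, the total change is $o(1)$ in total variation, uniformly on $\Theta_n$. In the reduced experiment, the hidden vector $(\Lambda_{t_i})_{i\ge1}$ is centered normal with covariances $\vartheta\Delta(i\wedge i')$. Given this vector, the data at different times are independent. The law of the quotes and the return at $t_i$ depends only on $\Lambda_{t_i}$, and not on $\vartheta$. The data at $t_0$ are ancillary.

\smallskip\noindent\emph{Step 4: Information in one cross-section.}
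Let $\eta^\circ=(1-\varepsilon/4)\eta_n^*$ and $I_i=1/(\eta^\circ w_i)$, so that $I_i\to\infty$. We claim that, for small $a$ and large $n$, uniformly in $i$ and $u$,
\begin{equation}\label{eq:info}
\sum_jg_{ij}'(u)^2\le I_i,\qquad \sum_jg_{ij}''(u)^2=o(I_i^2).
\end{equation}

Under (E1), we use $|\partial_uO_{ij}^{\vartheta_0}|\le\sup_{|c-c_0|\le a}|\Pi'(c)|$. By \eqref{eq:vega} and a Riemann sum,
\[
w_i\sum_j(g_{ij}')^2\le\frac14\int\sup_{|c-c_0|\le a}\phi_c(y)^2\,\omega(y)^{-2}dy+o(1).
\]
The first term on the right tends to $1/\eta_n^*$ as $a\to0$. Similarly, $\sum_j(g_{ij}'')^2=O(1/\delta_n)$.

Under (E2), the logarithmic derivative of $\Pi_0'$ is $O(1+y^2)$. Integrating $\Pi_0'$ over $[c-c_0/(4+4y^2),c]$ gives $\Pi_0'(c)\le C(1+y^2)\Pi_0(c)$ for $|c-c_0|\le a$. Hence $|\Pi^{(l)}|\le C(1+y^2)^l\Pi$, and therefore $|g_{ij}^{(l)}|\le C(1+y_{ij}^2)^l$, for $l=1,2$. We use this for the $O(\sqrt{L_T}/w_i)$ strikes with $y_{ij}^2\le C_1L_T$. If $C_1$ is large, the other $O(1/\delta)$ strikes satisfy $|\Pi'|+|\Pi''|\le CT^2$, so that $|g_{ij}'|+|g_{ij}''|\le CT$. The two sums in \eqref{eq:info} are thus at most $CL_T^{5/2}/w_i$ and $CL_T^{9/2}/w_i$. The first constant depends only on $c_0$ and $\zeta_0$, and \eqref{eq:info} holds for large $C_0$.

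\smallskip\noindent\emph{Step 5: Information about $\vartheta$.}
We represent the score as a conditional expectation, as in the proof of the Fisher information inequality by Blachman (1965). Let $u_i=\sqrt{I_i}\Lambda_{t_i}$. The vector $u$ has a centered normal density $\mathfrak p$ with covariance $\vartheta\sC$. Here $\sC^{-1}=\eta^\circ\sL_0^\top\sL_0$, and $\sL_0$ is $\sL$ without its first column. Let $\sP=(\vartheta\sC)^{-1}$ and let $\mathfrak q$ be the conditional density of the data. Put $S=\nabla_u\mathfrak q/\mathfrak q$ and $\mathsf H=\nabla_u^2\mathfrak q/\mathfrak q$.

Given $u$, the variables $S_i^\circ=I_i^{-1/2}\sum_jg_{ij}'Z_{ij}$ are independent centered normal, with variances at most one. We have $\mathsf H_{ii'}=S_iS_{i'}$ for $i\ne i'$, and
\[
S_i=S_i^\circ+s_i,\qquad \mathsf H_{ii}=(S_i^\circ)^2-\E[(S_i^\circ)^2\mid u]+s_i' .
\]
Here $s_i$ is the score of the $i$th return and $s_i'=I_i^{-1}\sum_jg_{ij}''Z_{ij}+2S_i^\circ s_i+s_i^2+\partial_{u_i}s_i$. Both are conditionally centered. The conditional $L^4$-norms of $s_i$ and $\partial_{u_i}s_i$ are $O(I_i^{-1/2})$. By \eqref{eq:info}, the conditional $L^2$-norm of $s_i'$ is therefore $o(1)$, uniformly in $i$ and $u$.

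The matrices $\sA_l=\sC(I+\sP)^{-2}\sP^l$ satisfy $\sA_0+2\sA_1+\sA_2=\sC$. Insert this identity into the heat equation $\partial_\vartheta\mathfrak p=\frac12\tr(\sC\nabla^2\mathfrak p)$. In $\int\mathfrak q\,\partial_\vartheta\mathfrak p\,du$, integrate the term with $\sA_l$ by parts $l$ times. This is allowed because, for fixed data, $\mathfrak q$ and its first two $u$-derivatives are bounded. We find that the score for $\vartheta$ is the conditional expectation, given the data, of
\[
\Upsilon=\tfrac12\big(u^\top\sP\sA_0\sP u-\tr(\sA_0\sP)\big)+S^\top\sA_1\sP u+\tfrac12\tr(\sA_2\mathsf H).
\]
So the Fisher information is at most $\E\Upsilon^2$.

If all $s_i$ and $s_i'$ are set to zero, the three terms lie, given $u$, in the Wiener chaoses of order $0$, $1$ and $2$ of $(Z_{ij})$. They are then orthogonal, and their second moments sum to at most
\[
\tfrac12\tr(\sA_0^2\sP^2)+\tr(\sA_1^2\sP)+\tfrac12\tr\sA_2^2=\tfrac12\tr\big(\sC^2\sP^2(I+\sP)^{-2}\big)=\tfrac12\tr(\vartheta I+\sC^{-1})^{-2}.
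\]
By conditional independence across $i$, the terms containing $s_i$ or $s_i'$ have second moment $o(1)(\tr(\sA_1^2\sP)+\tr\sA_2^2)$. The matrix $\sC^{-1}$ has the eigenvalues of $\eta^\circ\sL_0\sL_0^\top$, which differs from $\eta^\circ\sK$ by a matrix of rank one. By interlacing, the Fisher information is, uniformly on $\Theta_n$, at most
\[
(1+o(1))\,\cI_n(\eta^\circ)+O(1)\le(1+o(1))(1-\varepsilon/4)^{-2}\,\cI_n .
\]

\smallskip\noindent\emph{Step 6: Conclusion.}
The van Trees inequality (Gill and Levit, 1995) applies to a smooth prior density that vanishes at the endpoints of an interval. It bounds the quadratic Bayes risk from below by the reciprocal of the sum of the average Fisher information and the information of the prior. The squared cosine prior on $\Theta_n$ has information $4\pi^2\cI_n/M$. In the reduced experiment, every estimator $S_n$ therefore satisfies
\[
\sup_{\vartheta\in\Theta_n}\E_\vartheta[\cI_n(S_n-\vartheta)^2]\ge\big((1-\varepsilon/4)^{-2}+4\pi^2/M\big)^{-1}-o(1),
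\]
which exceeds $1-\varepsilon$ for large $M$ and $n$. The loss of the projection of $S_n$ onto $\Theta_n$ is at most $(\cI_n(S_n-\vartheta)^2)\wedge M$, so the bound also holds for the truncated loss. As this loss is bounded, Step 3 and part 1 transfer the bound to the original experiment and to the target $VV_t$. \qed

\subsection{Proof of Theorem \ref{thm:log}}

We may restrict $c_t$ to a compact subset of $(0,\infty)$. The rate conditions give $\chi_n=O(T^{\iota/8})$. By Lemma~\ref{lem:rem}, with probability tending to one, $\tilde c$ is one of the numbers $(\lfloor L_Tc_{t_0}\rfloor+j)/L_T$, $|j|\le2$. It suffices to treat each of these $\cF_{t_0}$-measurable choices separately. Since
\[
C_n\le\frac1{\bar y\phi_1(2\bar y)},\qquad \frac1{\phi_1(2\bar y)}=\sqrt{2\pi}\,T^{-2\varkappa},
\]
the resulting payoffs belong to a deterministic set $\mathcal G_n$ of $O(L_T)$ payoffs with $\sum_{f\in\mathcal G_n}\|f\|=O(T^{-3\varkappa})$.

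On the support of $f$ we have $y^2=O(L_T)$, so $\phi_{c_{t_0}}\asymp\phi_{\tilde c}$ there. In $\int f''\phi_{c_{t_0}}$, the positive part of $\mathfrak f''$ contributes a term of exact order one. The negative part contributes $O(\phi_1(3\bar y)/\phi_1(2\bar y))=o(1)$. Thus $H'(c_{t_0})\asymp1$ and $\bar\theta=O_p(1)$. From $\Psi_c(y)\le c^2\phi_c(y)/y^2$ we also get $\sup|f''|\Psi_{c_{t_0}}=O(L_T^{-3/2})$.

By Lemma~\ref{lem:O} and the formula for $a_{ij}$ in the proof of Lemma~\ref{lem:noise}, the coefficient of $\epsilon_{ij}$ in $e_i$ is uniformly bounded by
\[
O_p(\sqrt{\delta_n})\big(|f''(y_{ij})|+(\delta_n+\sqrt T)\|f\|\big)\big(\Psi_{c_{t_0}}(y_{ij})+L_TT^{\iota_0}\big).
\]
For small $\varkappa$ this is $O_p(\sqrt{\delta_n}L_T^{-3/2})$. There are $O_p(\sqrt{L_T}/\delta_n)$ nonzero coefficients. With $\xi=L_T^{-5/2}$, we conclude that $\max_i\eta_i=O_p(\xi)$ and $\max_i\E[e_i^4\mid\cF]=O_p(\xi^2)$.

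For $\sW=\sW_\xi$ and $\sN=\sL^\top\sW\sL$, Lemma~\ref{lem:mat} gives
\[
\xi\tr\sN\le C,\qquad \|\sW\|^2+\xi\|\sL^\top\sW\|^2+\xi^2\|\sN\|^2\le C/m_n^* .
\]
The conditional variances of the Brownian, mixed and noise terms then show that
\[
Y_1^\top\sW Y_1-\sum_i\sN_{ii}\eta_i=\bar\theta+O_p\big((m_n^*)^{-1/2}\big),\qquad Y_1^\top\sW Y_1=O_p(1).
\]

Three errors remain. First, $\sR_\xi\le\sR_1/\xi$ and Lemma~\ref{lem:rem} give
\[
m_n^*\,(\sD b)^\top\sW\sD b=O_p(\xi^{-1}T^{-6\varkappa}\chi_n^2),
\]
which controls the replacement of $Y_1$ with $Y$. Second, by the proof of Lemma~\ref{lem:noise}, $\wh\eta_i-\eta_i$ has conditional mean $O_p(T^{-7\varkappa}\delta_n^2)$ and conditional standard deviation $O_p(T^{-7\varkappa}\sqrt{\delta_n})$, uniformly in $i$. Third, $|H''|\le C\|f\|$ near $c_t$, so $G(\wh c)-G(c_{t_0})=O_p(T^{-3\varkappa}\chi_n/\sqrt m)$.

Since $m\le m_n^*\le L_T^{5/4}m$, each of these errors contributes $O_p(T^{-8\varkappa}\chi_n(m_n^*)^{-1/2})$ to $\widetilde{VV}_t-VV_{t_0}$. This is negligible if $\varkappa<\iota/64$. By Lemma~\ref{lem:rem}, so is $VV_t-VV_{t_0}$. \qed

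\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\hspace*{-1.5em}Y.~A\"it-Sahalia, P.~A. Mykland, and L.~Zhang. How often to sample a continuous-time process in the presence of market microstructure noise. \emph{Review of Financial Studies}, 18, 2005.

T.~G. Andersen, N.~Fusari, V.~Todorov, and R.~T. Varneskov. Spatial dependence in option observation errors. \emph{Econometric Theory}, 37:205--247, 2021.

M.~Bibinger, N.~Hautsch, P.~Malec, and M.~Rei\ss. Estimating the quadratic covariation matrix from noisy observations: Local method of moments and efficiency. \emph{Annals of Statistics}, 42, 2014.

N.~M. Blachman. The convolution inequality for entropy powers. \emph{IEEE Transactions on Information Theory}, 11, 1965.

F.~Black. Studies of stock market volatility changes. \emph{Proceedings of the American Statistical Association, Business and Economic Statistics Section}, 1976.

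P.~Carr and D.~Madan. Optimal positioning in derivative securities. \emph{Quantitative Finance}, 1:19--37, 2001.

C.~H. Chong and V.~Todorov. Volatility of volatility and leverage effect from options. \emph{Journal of Econometrics}, 105669, 2024. arXiv:2305.04137.

C.~H. Chong and V.~Todorov. Asymptotic expansions for high-frequency option data. \emph{Annals of Applied Probability}, 35:1941--1979, 2025.

R.~Da and D.~Xiu. When moving-average models meet high-frequency data: Uniform inference on volatility. \emph{Econometrica}, 89, 2021.

R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

A.~Gloter and J.~Jacod. Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics}, 5, 2001.

D.~Huang, C.~Schlag, I.~Shaliastovich, and J.~Thimme. Volatility-of-volatility risk. \emph{Journal of Financial and Quantitative Analysis}, 54:2423--2452, 2019.

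J.~Jacod and M.~Rei\ss. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Annals of Statistics}, 42, 2014.

Y.~Li, G.~Liu, and Z.~Zhang. Volatility of volatility: Estimation and tests based on noisy high frequency data with jumps. \emph{Journal of Econometrics}, 229:422--451, 2022.

Z.~M. Li and O.~Linton. A ReMeDI for microstructure noise. \emph{Econometrica}, 90, 2022.

Y.~Liu. Volatility of volatility and leverage under infinite-variation jumps: A square-root law. arXiv:2612.00542, 2026.

M.~Rei\ss. Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Annals of Statistics}, 39, 2011.

V.~Todorov. Nonparametric spot volatility from options. \emph{Annals of Applied Probability}, 29:3590--3636, 2019.

V.~Todorov. Higher-order small time asymptotic expansion of It\^o semimartingale characteristic function with application to estimation of leverage from options. \emph{Stochastic Processes and their Applications}, 142:671--705, 2021.

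M.~Vetter. Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. \emph{Bernoulli}, 21:2393--2418, 2015.

C.~D. Wang and P.~A. Mykland. The estimation of leverage effect with high-frequency data. \emph{Journal of the American Statistical Association}, 109:197--215, 2014.

D.~Xiu. Quasi-maximum likelihood estimation of volatility with high frequency data. \emph{Journal of Econometrics}, 159, 2010.
\par\endgroup

\end{document}
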